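\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ev}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\textsc{\Large\textbf{All Chv\'atal closures of the set covering polyhedron related to circular matrices}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether repeated Chv\'atal--Gomory rounding on a circulant covering polyhedron depends on the positions of the circulant minors, or only on their sizes. We show that only the sizes matter. Every fractional cover of a circular matrix splits greedily into circulant minors, and the weighted list of their sizes, which we call its spectrum, determines the round in which the point is cut off, whatever the matrix. This yields a linear description of every Chv\'atal closure. As applications, we separate over the second closure in polynomial time, show that its facets can have three distinct coefficients, and determine the Chv\'atal rank of every circulant matrix up to an additive constant.
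\end{abstract}

\section{Introduction}

Given a $0,1$ matrix $A$ with $n$ columns, the \emph{set covering problem} asks for an integral point of minimum weight in
$$
Q(A):=\{x\in\R^n_+ : Ax\ge\one\}.
$$
The convex hull $Q^*(A)$ of these integral points is the \emph{set covering polyhedron}. It is reached from $Q(A)$ through the sequence of \emph{Chv\'atal closures} $Q(A)\supseteq Q^{(1)}(A)\supseteq Q^{(2)}(A)\supseteq\cdots$, and the number of steps needed is the \emph{Chv\'atal rank} of $Q(A)$.

For the circulant matrix $C_n^k$, both ends of this sequence are governed by circulant minors $C_{n'}^{k'}$, whose study goes back to \cite{CN}. These minors give the fractional vertices of $Q(C_n^k)$ \cite{AB09} and the facet-defining \emph{minor inequalities} of \cite{BNT}. Tolomei and Torres \cite{TT} associated with a minor, and with a column set $W$ determined by it, the \emph{generalized minor inequalities}
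\begin{equation}\label{eq:gm}
\sum_{i\in W}(r+1)x_i+\sum_{i\notin W}rx_i\ \ge\ \ceil{\frac{rn'}{k'}},\qquad 1\le r<k'.
\end{equation}
They proved that these are valid for the first closure, and separated a subfamily of them. At the other end, $Q^*(A)$ has been completely described for circulant matrices \cite{Tor} and for all circular matrices \cite{BNTT}, following the approach of \cite{EOSV} for packing. Its nontrivial facets are \emph{row family inequalities} \cite{AB10}, which again have two consecutive coefficients. We are not aware of any work describing the closures in between.

The right-hand side of \eqref{eq:gm} depends on the size of the minor and not on its position. A second round of rounding, however, may combine many minors that overlap in arbitrary ways. This raises the following question: \emph{do the later closures depend on how the minors lie in the matrix, or only on their sizes?}

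We prove that they depend only on the sizes. To each $x\in Q(A)$, with $A$ circular, we attach a list of plane vectors, its \emph{spectrum}. Two points with the same spectrum are cut off in the same round, even if they belong to matrices of different orders (Corollary~\ref{cor:univ}). Every closure is described by sums of row families placed anywhere in the matrix. The admissible sizes and right-hand sides are given by a recursion on functions of two variables, whose only parameter is the fractional covering number (Theorem~\ref{th:main}).

We give three applications. First, sums of five row families suffice for $Q^{(2)}(A)$, and separation over it takes polynomial time (Theorem~\ref{th:sep}). For general polyhedra, separation over the first closure is already NP-hard \cite{Eis}. Second, the pattern of two consecutive coefficients fails for $Q^{(2)}(C_n^k)$ (Theorem~\ref{th:three}). Third, for all $n$ and $k$ the Chv\'atal rank of $Q(C_n^k)$ is
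$$
\log_\Phi\log_2\bigl(2\min\{k,n/k\}\bigr)+O(1),\qquad \Phi=\tfrac{1+\sqrt5}{2}
$$
(Theorem~\ref{th:rank}). For comparison, the bounds of P\^echer and Wagler \cite{PW} on the rank of the analogous clique family inequalities are linear in their coefficients.

Several ideas come from elsewhere. The integrality arguments are those of Bartholdi, Orlin and Ratliff \cite{BOR}, and cycles of a greedy successor map are a standard tool for circular arcs \cite{HT}. Theorem~\ref{th:spec} is a counterpart, on the torus, of Schrijver's decomposition of Eulerian graphs on surfaces \cite{Sch91}; we give a direct proof. We use it as the trace inequality is used for functions of eigenvalues \cite{Lew}, whence the word spectrum. Diophantine approximation was used to bound Chv\'atal ranks from below in \cite{RS}.

After the preliminaries in Section~\ref{sec:not}, we construct the spectrum in Section~\ref{sec:spec} and describe the closures in Section~\ref{sec:clos}. Section~\ref{sec:two} deals with the first two closures and Section~\ref{sec:rank} with the rank. Section~\ref{sec:concl} lists some open questions.

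\section{Notation and preliminary results}\label{sec:not}

Indices in $[n]$ are taken modulo $n$. We write $|x|:=\one^Tx$, $x(S):=\sum_{i\in S}x_i$ and $c_+:=\max\{c,0\}$, and $\chi^S$ is the incidence vector of $S$.

An inequality $a^Tx\ge b$ with integral $a,b$ is a \emph{cut} of a rational polyhedron $P\subseteq\R^n$ if $\min_Pa^Tx>b-1$. The closure $P'$ is the set of points satisfying all cuts. We use the following standard facts \cite[Ch.~23]{Sch86}. Finitely many cuts describe $P'$. If $P$ is given by integers of absolute value at most $M$, then cuts with integers of absolute value at most $nM$ suffice. Finally, $F'=F\cap P'$ for every face $F$ of $P$.

\begin{remark}
In \cite{TT} the bounds $x\le\one$ are included in $Q(A)$. This makes no difference. Suppose $P=B+\R^n_+$, where $B=P\cap[0,1]^n$. A linear function $a^Tx$ has a minimizer over $B$ with $x_j=1$ whenever $a_j\le0$. Hence only cuts with $a\ge0$ matter for $B$, and $B'=P'\cap[0,1]^n$. For the same reason, substituting $x_j=1$ in a cut of $P$ gives a cut of $P$. Thus $P'=B'+\R^n_+$, and the argument can be repeated.
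\end{remark}

A matrix is \emph{circular} if its rows are incidence vectors of nonempty circular intervals of $[n]$. For $j\in\Z$, let $f(j)$ be the largest integer such that $R_j:=\{f(j),\dots,j-1\}$ contains a row modulo $n$. Then $f$ is nondecreasing, $f(j+n)=f(j)+n$, and $j-n\le f(j)<j$. Replacing the rows of $A$ by $R_1,\dots,R_n$ does not change $Q(A)$, so we assume that these are the rows. The \emph{circulant matrix} $C_n^k$ is the case $f(j)=j-k$. The minor $A/N$ is obtained by deleting the columns in $N$ and then the dominating rows.

From now on $A$ is circular, and we write $Q$, $Q^{(t)}$ and $Q^*$, with $Q^{(0)}=Q$. The inequalities defining $Q$ are called \emph{boolean}. Let $\rho:=\min\{|x|:x\in Q\}\ge1$, which equals $n/k$ for $C_n^k$.

\begin{lemma}[cf.\ \cite{BOR}]\label{lem:int}
Let $z,p,s\in\Z$ and $a\in\Z^n$. The polyhedra
$$
\{x\in Q:|x|=z\},\qquad \{u\ge0:|u|=s,\ A^Tu\ge p\one\},
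$$
and $D(a):=\{(u,\nu):u\ge0,\ A^Tu+\nu\one\le a\}$ are integral. The vertices of $D(a)$ have entries bounded by a polynomial in $n$ and $\|a\|_\infty$.
\end{lemma}

\begin{proof}
The rows of both $A$ and $A^T$ are circular intervals. In terms of partial sums, the first two systems therefore consist of integral bounds on differences of variables. In the third, add slack variables and eliminate $\nu$ by subtracting consecutive equations. What remains is a network flow problem with supplies $a_i-a_{i-1}$.
\end{proof}

We work with the cones
\begin{align*}
\widehat Q&:=\{(v,\lambda)\in\R^n\times\R: v\ge0,\ Av\ge\lambda\one\},\\
\Gamma&:=\{(\lambda,y)\in\R^2:y\ge0,\ y\ge\rho\lambda\},
\end{align*}
where $\lambda$ may be negative. The \emph{size} of $(v,\lambda)\in\widehat Q$ is the vector $(\lambda,|v|)$. The sizes fill $\Gamma$, which is the pointed cone spanned by $(1,\rho)$ and $(-1,0)$.

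All functions on $\Gamma$ will be positively homogeneous. We say that $\varphi$ \emph{dominates} $\psi$, and write $\varphi\ge\psi$, if this inequality holds throughout $\Gamma$. Let $\cL$ be the set of maxima of finitely many linear forms in $(\lambda,y)$ with integral coefficients. We call these forms \emph{pieces}.

The \emph{value function} of an inequality $a^Tx\ge b$ is
\begin{align*}
\varphi_{a,b}(\lambda,y)&:=\min\{a^Tv-b\lambda:(v,\lambda)\in\widehat Q,\ |v|=y\}\\
&\phantom{:}=\max\{(|u|-b)\lambda+\nu y:(u,\nu)\in D(a)\}.
\end{align*}
It is sublinear, and by Lemma~\ref{lem:int} it belongs to $\cL$ when $a$ and $b$ are integral. The value function of a conic combination of inequalities dominates the same combination of their value functions.

A \emph{row family of type} $\gamma=(p,s)\in\Gamma\cap\Z^2$ is a multiset of $s$ rows covering every column at least $p$ times. If $u$ is its vector of multiplicities, its \emph{excess} is $w:=A^Tu-p\one\ge0$. Let $E(\gamma)$ be the set of these excess vectors. For instance, the rows of a minor $C_{n'}^{k'}$ of $C_n^k$ form a family of type $(k',n')$ whose excess is $\chi^W$, with $W$ as in \eqref{eq:gm} \cite{BNT}. Define
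$$
h_\gamma(\lambda,y):=(s\lambda-py)_+ .
$$
Adding up the rows of the family, and using $w,v\ge0$, we get
\begin{equation}\label{eq:basic}
w^Tv\ge h_\gamma(\lambda,|v|)\qquad\text{for all } w\in E(\gamma),\ (v,\lambda)\in\widehat Q.
\end{equation}

Going through the pieces of $\varphi\in\cL$ from the ray $(-1,0)$ to the ray $(1,\rho)$, we can write
$$
\varphi=ry-b\lambda+h_{\gamma_1}+\dots+h_{\gamma_d},\qquad r,b\in\Z,\quad\gamma_i\in\Gamma\cap\Z^2,
$$
with one term $h_{\gamma_i}$ for each change of piece. A \emph{sum inequality of type} $\varphi$ is any inequality
\begin{equation}\label{eq:sum}
r|x|+(w^1+\dots+w^d)^Tx\ge b,\qquad w^i\in E(\gamma_i).
\end{equation}
By \eqref{eq:basic}, its value function dominates $\varphi$.

\section{Computing the spectrum of a point}\label{sec:spec}

A \emph{cover} is a set of columns meeting every row. We first find a special circulant minor inside any cover.

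\begin{lemma}\label{lem:greedy}
For every cover $S$ there are coprime positive integers $p,s$ and sets $V,U\subseteq S$, both of cardinality $s$, such that:
\begin{enumerate}
\item[(i)] every row $R_j$ contains at least $p$ elements of $V$, and exactly $p$ if $j\in S$;
\item[(ii)] the rows $R_j$ with $j\in U$ form a family of type $(p,s)$ whose excess vanishes on $S$;
\item[(iii)] $\chi^V/p$ minimizes $|x|$ among the points of $Q$ supported in $S$;
\item[(iv)] if $A=C_n^k$, then $p\le k$ and $ks<(p+1)n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard subsets of $[n]$ as periodic subsets of $\Z$. On $S$ define
$$
g(i):=\max\{j\in S:f(j)\le i\},\qquad \bar g(j):=\min\{i\in S:i\ge f(j)\}.
$$
Both maps are nondecreasing and commute with translation by $n$. Since $S$ is a cover, $\bar g(i)<i<g(i)$.

Let $V$ be a cycle of $g$ modulo $n$, of length $s$, and list it as $\dots<v_0<v_1<\cdots$. Since $g$ is an increasing bijection of $V$, we have $g(v_m)=v_{m+p}$ for some $p\ge1$. As $V$ is a single cycle, $\gcd(p,s)=1$. Given $j\in\Z$, choose $m$ with $v_{m-1}<f(j)\le v_m$. Then $j>g(v_{m-1})=v_{m+p-1}$, and if $j\in S$ also $j\le g(v_m)=v_{m+p}$. This proves (i).

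Likewise, let $U=\{u_m\}$ be a cycle of $\bar g$, so that $\bar g(u_m)=u_{m-p'}$ with $\gcd(p',|U|)=1$. The row $R_{u_m}$ contains the interval $[u_{m-p'},u_m)$ and no further element of $S$. These intervals cover each column exactly $p'$ times. Counting incidences between these rows and $V$ gives $|U|p=sp'$. Hence $(p',|U|)=(p,s)$, and (ii) follows.

For $x\in Q$ supported in $S$, adding the rows in (ii) gives $p|x|\ge s$, which proves (iii). For $C_n^k$, the bound $p\le k$ follows from (i), and the definition of $g$ gives $v_{m+p+1}-v_m>k$. Summing over a period proves (iv).
\end{proof}

By (i), the minor of $A$ on the columns $V$ is $C_s^p$. We now remove such minors from a point, one at a time.

Let $\Lambda(v):=\min_jv(R_j)$. If $v\ge0$ is supported in a cover $S$, this minimum is attained at some $j\in S$. Indeed, if $j'$ is the first element of $S$ with $j'\ge j$, then $R_{j'}\cap S\subseteq R_j$. Given $x\in Q$, we proceed as follows.
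\begin{enumerate}
\item Let $v:=x$ and $l:=1$.
\item While the support $S_l$ of $v$ is a cover, apply Lemma~\ref{lem:greedy} to it, obtaining $V_l$, $U_l$ and $\gamma_l=(p_l,s_l)$. Let $\varepsilon_l:=\min_{i\in V_l}v_i$, subtract $\varepsilon_l\chi^{V_l}$ from $v$, and increase $l$.
\item Let $v^\infty:=v$.
\end{enumerate}
The support shrinks at every step, so the procedure takes $O(n^2)$ operations. By (i), step $l$ lowers $\Lambda(v)$ by exactly $\varepsilon_lp_l$. Since $\Lambda(v^\infty)=0$, we have $\sum_l\varepsilon_lp_l=\Lambda(x)$. Thus
\begin{equation}\label{eq:split}
(x,1)=\sum_l\varepsilon_l(\chi^{V_l},p_l)+(v^\infty,0)+(0,1-\Lambda(x)),
\end{equation}
and all terms lie in $\widehat Q$. The \emph{spectrum} of $x$ is the list of their sizes,
$$
\varepsilon_1\gamma_1,\ \varepsilon_2\gamma_2,\ \dots,\ (0,|v^\infty|),\ (1-\Lambda(x),0),
$$
where we discard zero vectors and add up vectors on a common ray.

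For a function $\varphi$ on $\Gamma$, let $\ev{\varphi}{x}$ be the sum of its values on the spectrum of $x$. This is linear and monotone in $\varphi$, with $\ev{\lambda}{x}=1$ and $\ev{y}{x}=|x|$. From \eqref{eq:split} we obtain, for every inequality $a^Tx\ge b$ and every $x\in Q$,
\begin{equation}\label{eq:trace}
a^Tx-b\ \ge\ \ev{\varphi_{a,b}}{x}.
\end{equation}
Any splitting of $(x,1)$ in $\widehat Q$ would give such a bound. The greedy one is tight for all types at once.

\begin{theorem}\label{th:spec}
For every $x\in Q$ and $\gamma\in\Gamma\cap\Z^2$,
$$
\min\{w^Tx:w\in E(\gamma)\}=\ev{h_\gamma}{x}.
$$
Consequently, for every $\varphi\in\cL$, some sum inequality of type $\varphi$, written $a^Tx\ge b$, satisfies $a^Tx-b=\ev{\varphi}{x}$.
\end{theorem}

\begin{proof}
For real $\gamma=(p,s)\in\Gamma$, let
$$
M(\gamma):=\min\{x^T(A^Tu-p\one):u\ge0,\ |u|=s,\ A^Tu\ge p\one\}.
$$
This function is sublinear. By Lemma~\ref{lem:int}, it equals the minimum in the statement when $\gamma$ is integral. In view of \eqref{eq:basic} and \eqref{eq:split}, we only have to prove that $M(\gamma)\le\ev{h_\gamma}{x}$.

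The right-hand side is linear in $\gamma$ between consecutive rays of the list $(1,\rho)$, $\gamma_1,\gamma_2,\dots$, $(0,1)$, $(-1,0)$. By sublinearity, it suffices to check these rays.

Lemma~\ref{lem:greedy} with $S=[n]$ gives a family on the ray $(1,\rho)$ with zero excess, so $M$ vanishes there. At $(0,1)$ both sides equal $\Lambda(x)$, and at $(-1,0)$ both equal $|x|$.

Finally, let $w$ be the excess of the family indexed by $U_i$. It vanishes on $S_i$, and hence on $V_l$ for $l\ge i$ and on the support of $v^\infty$. For $l<i$ we have $U_i\subseteq S_l$, so every row of the family meets $V_l$ in exactly $p_l$ columns. Therefore
$$
M(\gamma_i)\le w^Tx=\sum_{l<i}\varepsilon_l(s_ip_l-p_is_l)\le\ev{h_{\gamma_i}}{x}.
$$
The last assertion follows by choosing each $w^i$ in \eqref{eq:sum} optimally.
\end{proof}

In particular, the spectrum does not depend on the cycles chosen. The breaks of $\gamma\mapsto\ev{h_\gamma}{x}$ determine its vectors in the interior of $\Gamma$, and their total $(1,|x|)$ determines the remaining two.

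\section{Computing all Chv\'atal closures}\label{sec:clos}

We imitate the rounding procedure on $\Gamma$. Start with $\cG_0:=\{0\}$. Let $\cK_t$ be the set of functions that dominate a conic combination of $\lambda$ and members of $\cG_t$, and let
$$
\cG_{t+1}:=\{\varphi\in\cL:\ \varphi+\delta\lambda\in\cK_t\text{ for some real }\delta<1\}.
$$
These sets increase with $t$. They depend on $A$ only through $\rho$.

\begin{theorem}\label{th:main}
For every circular matrix and every $t\ge0$:
\begin{enumerate}
\item[(i)] a point $x\in Q$ lies in $Q^{(t)}$ if and only if $\ev{\varphi}{x}\ge0$ for all $\varphi\in\cG_t$;
\item[(ii)] an inequality is valid for $Q^{(t)}$ if and only if its value function lies in $\cK_t$;
\item[(iii)] $Q^{(t)}$ is described by the boolean inequalities and all sum inequalities whose type lies in $\cG_t$. For $t\ge1$, each of the latter is a cut of $Q^{(t-1)}$.
\end{enumerate}
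\end{theorem}

\begin{proof}
We prove the ``only if'' part of (ii) by induction. The boolean inequalities have nonnegative value functions, and $0\ge-1$ has value function $\lambda$. Farkas' lemma thus settles $t=0$. If $a^Tx\ge b$ is a cut of $Q^{(t)}$, then $a^Tx\ge b-\delta$ is valid for $Q^{(t)}$ for some $\delta<1$. By induction $\varphi_{a,b}+\delta\lambda\in\cK_t$, so
\begin{equation}\label{eq:cut}
\varphi_{a,b}\in\cG_{t+1}.
\end{equation}
Every inequality valid for $Q^{(t+1)}$ is a conic combination of such cuts and $0\ge-1$. Its value function therefore lies in $\cK_{t+1}$.

The ``only if'' part of (i) is trivial for $t=0$. Assume it for $t$, and let $\varphi\in\cG_{t+1}$, with $\varphi+\delta\lambda\in\cK_t$ and $\delta<1$. For any sum inequality $a^Tx\ge b$ of type $\varphi$, \eqref{eq:trace} gives
$$
a^Tx-b\ge\ev{\varphi}{x}\ge-\delta\qquad\text{for all }x\in Q^{(t)}.
$$
So it is a cut of $Q^{(t)}$. Given $x\in Q^{(t+1)}$, choose this inequality as in Theorem~\ref{th:spec}. Then $\ev{\varphi}{x}=a^Tx-b\ge0$.

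Both ``if'' parts now follow from \eqref{eq:trace}. A point that is nonnegative on $\cG_t$ is nonnegative on $\cK_t$, so it satisfies all inequalities valid for $Q^{(t)}$. An inequality with value function in $\cK_t$ holds at all such points. Finally, (iii) follows from (i) and Theorem~\ref{th:spec}.
\end{proof}

For a single point, even $\rho$ can be dispensed with.

\begin{corollary}\label{cor:univ}
Let $A$ and $B$ be circular matrices of arbitrary orders, and let $x\in Q(A)$ and $x'\in Q(B)$ have the same spectrum. Then, for every $t$, we have $x\in Q^{(t)}(A)$ if and only if $x'\in Q^{(t)}(B)$.
\end{corollary}

\begin{proof}
Delete the columns of $A$ outside the support of $x$. The matrix remains circular, and $Q(A)$ is replaced by a face, so the closures containing $x$ are the same. The greedy procedure is not affected. By Lemma~\ref{lem:greedy}(iii), the new value of $\rho$ is the least ratio $y/\lambda$ among the vectors of the spectrum with $\lambda>0$. After doing the same for $B$, both matrices have the same $\rho$, and Theorem~\ref{th:main}(i) applies.
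\end{proof}

\begin{corollary}\label{cor:minor}
Let $A=C_n^k$ and $\gamma=(p,s)$. Suppose that $w\in E(\gamma)$ vanishes on a set $V$ of $s$ columns that meets every row at least $p$ times. Then $w^Tx+r|x|\ge b$ has value function $h_\gamma+ry-b\lambda$. In particular, the number of rounds needed to derive an inequality $x(W)+r|x|\ge b$ associated with a minor $C_{n'}^{k'}$ depends only on $r,b,n',k'$ and $n/k$.
\end{corollary}

\begin{proof}
The value function of $w^Tx\ge0$ dominates $h_\gamma$. The points $(\one,k)$, $(\chi^V,p)$ and $(0,-1)$ of $\widehat Q$ show that the two agree at $(k,n)$, $\gamma$ and $(-1,0)$. By sublinearity they agree everywhere. For a minor, take $V$ to be its set of columns and apply Theorem~\ref{th:main}(ii).
\end{proof}

\section{Separation algorithms for the first two closures}\label{sec:two}

For an integer $q\ge\rho$, we use the linear forms
$$
\alpha:=(q+1)\lambda-y,\qquad\beta:=y-q\lambda,
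$$
which satisfy $\alpha+\beta=\lambda$ and $q\alpha+(q+1)\beta=y$. Let $\Gamma_q:=\{\alpha\ge0,\beta\ge0\}$ be the cone spanned by $(1,q)$ and $(1,q+1)$. For $\gamma\in\R^2$, define the \emph{wedge of index} $q$
$$
\omega_\gamma:=\max\{-\beta(\gamma)\alpha,\ -\alpha(\gamma)\beta\}.
$$
If $\gamma=(p,qp+r)$, then $\omega_\gamma=\max\{-r\alpha,-(p-r)\beta\}=h_\gamma-r\alpha$. For integers $0<r<p$, the sum inequalities of this type are the row family inequalities
\begin{equation}\label{eq:rfi}
w^Tx+r|x|\ge r(q+1),\qquad w\in E(\gamma).
\end{equation}
We call such a wedge \emph{elementary} if $r=1$ or $r=p-1$. For the rows of a minor, \eqref{eq:rfi} is then an instance of \eqref{eq:gm}.

The wedge is sublinear in $\gamma$. Since $y\ge0$ on $\Gamma$, we have $\omega_{(1,0)}=q\alpha$ and $\omega_{(-1,0)}=(q+1)\beta$. Hence, for $c\ge0$,
\begin{equation}\label{eq:shift}
\omega_{\gamma+(c,0)}\le\omega_\gamma+cq\alpha,\qquad
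\omega_{\gamma-(c,0)}\le\omega_\gamma+c(q+1)\beta .
\end{equation}

Let $\varrho:=y-\ceil{\rho}\lambda$ be the value function of the \emph{rank constraint} $|x|\ge\ceil\rho$.

\begin{remark}\label{rem:dich}
A maximum of finitely many linear forms either is negative somewhere in some $\Gamma_q$, or dominates a conic combination of $\lambda$ and $\varrho$. Indeed, if the first alternative fails, the function is nonnegative where $\lambda,\varrho\ge0$, and linear programming duality applies.
\end{remark}

We need the following description of $\cK_1$.

\begin{lemma}\label{lem:first}
A function lies in $\cK_1$ if and only if it dominates a conic combination of $\lambda$, $\varrho$ and elementary wedges.
\end{lemma}

\begin{proof}
We have $\varrho\ge-(\ceil\rho-\rho)\lambda$ and $\omega_\gamma\ge-\frac{r(p-r)}{p}\lambda$. So $\varrho$ and the elementary wedges lie in $\cG_1$.

Conversely, let $\varphi\in\cG_1$. Then $\varphi(1,z)>-1$ for all $z\ge\rho$, and hence $\varphi(1,z)\ge0$ at integers. By Remark~\ref{rem:dich}, we may assume that $\varphi(1,\cdot)$ has a minimum $-\eta\in(-1,0)$ at a point $q+\theta$ with $0<\theta<1$. As $\eta\notin\Z$, the two pieces meeting there have nonzero slopes. Write them as $i\lambda-c\beta$ and $j\lambda-d\alpha$, with integers $c,d\ge1$. Then
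$$
c\theta=\eta+i,\qquad d(1-\theta)=\eta+j,\qquad i,j\ge0 .
$$
The forms $-\frac{\eta}{\theta}\beta$ and $-\frac{\eta}{1-\theta}\alpha$ are convex combinations of these two pieces. Subtracting $\frac iqy$ from the first piece gives $-(c+\frac iq)\beta$. Subtracting $\frac j{q+1}y$ from the second gives $-(d-\frac j{q+1})\alpha$. Hence $\varphi\ge\max\{-d'\alpha,-c'\beta\}$ whenever
$$
\frac\eta\theta\le c'\le c,\qquad\frac{\eta}{1-\theta}\le d'\le d-\frac j2 .
$$
It suffices to choose $c',d'$ so that $d'/c'$ or its reciprocal is an integer.

The endpoints of the two ranges have ratios at least $1+i/\eta$ and $1+j/(2\eta)$. If $i\ge1$ or $j\ge2$, one of these exceeds $2$, and we can make $d'/c'$ an integral power of $2$.

Otherwise $i=0$ and $j\le1$. Take $c'=c$ and $d'=d-j$. From $\eta<1$ we get $1/c+(j+1)/d>1$. For $j=0$ this forces $c=1$ or $d=1$. For $j=1$ we have $d\ge2$, and it forces $c=1$, $d=2$ or $(c,d)=(2,3)$. In each case $d'/c'$ is as required.
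\end{proof}

\begin{lemma}\label{lem:three}
Every member of $\cK_1$ dominates a member of $\cK_1$ that is a maximum of at most three linear forms.
\end{lemma}

\begin{proof}
Let $\psi$ be a conic combination as in Lemma~\ref{lem:first}. By Remark~\ref{rem:dich}, we may assume that $\psi$ is negative somewhere in $\Gamma_q$. Each term that is not a wedge of index $q$ has a piece that is nonnegative on $\Gamma_q$. Writing $\omega_\xi$ for $\omega_{(\xi,1)}$, we obtain
$$
\psi\ge\sum_ic_i\omega_{\xi_i}+aq\alpha+b(q+1)\beta,\qquad a,b,c_i\ge0,\quad c:=\sum_ic_i>0 .
$$
Here the $\omega_{\xi_i}$ are multiples of elementary wedges, and $\xi_i\in I:=[\frac1{q+1},\frac1q]$.

For $\xi\in I$, define $\Omega_\xi$ by interpolating $\xi\mapsto\omega_\xi$ linearly between the $\xi_i$ and the endpoints of $I$. For $\xi\notin I$, put $\Omega_\xi:=\omega_\xi$. At each point of $\Gamma$, the map $\xi\mapsto\Omega_\xi$ is convex, and by \eqref{eq:shift} its slopes lie between $-(q+1)\beta$ and $q\alpha$. Therefore $\psi\ge c\,\Omega_\xi$, where $c\xi=\sum_ic_i\xi_i+a-b$.

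If $\xi\notin I$, then $\Omega_\xi$ is nonnegative on $\Gamma_q$, a contradiction. So $\Omega_\xi$ is a conic combination of two wedges, each elementary or nonnegative. It lies in $\cK_1$ and has at most two breaks in $\Gamma$.
\end{proof}

\begin{theorem}\label{th:sep}
For every circular matrix, $Q^{(2)}$ is described by the boolean inequalities and sum inequalities \eqref{eq:sum} with $d\le5$. The separation problems for $Q^{(1)}$ and $Q^{(2)}$ can be solved in polynomial time.
\end{theorem}

\begin{proof}
Let $t\in\{1,2\}$ and $\varphi\in\cG_t$. For some $\delta<1$, the function $\varphi+\delta\lambda$ dominates some $\psi\in\cK_{t-1}$ that is a maximum of at most three linear forms. This is clear for $t=1$, and is Lemma~\ref{lem:three} for $t=2$.

A linear form dominated by $\varphi$ is dominated by the maximum of two pieces of $\varphi$. This is Helly's theorem on a segment meeting all rays of $\Gamma$. Applying it to the forms of $\psi-\delta\lambda$, we find a maximum $\tilde\varphi\le\varphi$ of at most six pieces of $\varphi$ with $\tilde\varphi\in\cG_t$. Together with Theorems~\ref{th:spec} and~\ref{th:main}, this proves the first assertion.

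Now let $\hat x\in Q$ be given. If $\hat x\notin Q^{(t)}$, it violates a cut of $Q^{(t-1)}$ whose data are at most $n^t$ in absolute value. Let $\varphi$ be the value function of that cut. Then $\varphi\in\cG_t$ by \eqref{eq:cut}, and $\ev{\tilde\varphi}{\hat x}\le\ev{\varphi}{\hat x}<0$ by \eqref{eq:trace}. By Lemma~\ref{lem:int}, the pieces of $\varphi$ have polynomially bounded coefficients.

We therefore enumerate the polynomially many maxima of at most six integral forms within this bound. For each of them, we compute by linear programming the sum inequality given by Theorem~\ref{th:spec} at $\hat x$. We output it if it is violated and is a cut of $Q^{(t-1)}$. If $\hat x\notin Q^{(t)}$, the candidate $\tilde\varphi$ passes both tests.

The second test is an optimization over $Q^{(t-1)}$. For $t=1$ this is an explicit linear program. For $t=2$ it takes polynomial time by the case $t=1$ and the ellipsoid method \cite{GLS}.
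\end{proof}

By Lemma~\ref{lem:first}, one row family per inequality is enough for $Q^{(1)}$, as it is for $Q^*$. The inequalities of the intermediate closures can be of a different kind.

\begin{theorem}\label{th:three}
Let $A=C_{22754}^{219}$, let $W$ be the set of even columns, and let $j\in W$. For some $c\in(0,1]$, the inequality
$$
(42+c)x_j+42\sum_{i\in W\setminus\{j\}}x_i+41\sum_{i\notin W}x_i\ge4305
$$
defines a facet of $Q^{(2)}$.
\end{theorem}

\begin{proof}
Take $q=104=\ceil\rho$ and
$$
\gamma=(109,11377),\quad\sigma=(3,313),\quad\tau=(2,209),\quad\kappa=(10,1039).
$$
The rows $R_i$ with $i$ odd form a family of type $\gamma$ with excess $\chi^W$. Its inequality \eqref{eq:rfi} is $F(x):=x(W)+41|x|-4305\ge0$. The wedges $\omega_\sigma$ and $\omega_\tau$ are elementary, with $r/p=1/3$ and $1/2$.

\emph{The inequality $F\ge0$ is not a cut of $Q^{(1)}$.} Let $D=124621$, and let $\bar x$ equal $405/D$ on $W$ and $735/D$ elsewhere. Then $\Lambda(\bar x)=1+44/D$, and the spectrum of $\bar x$ is
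$$
\tfrac{405}{D}(219,22754),\qquad\tfrac{330}{D}\gamma,\qquad\tfrac{44}{D}(-1,0).
$$
We have $\ev{\alpha}{\bar x}=115425/D\in(0,1)$. Moreover,
$$
D\ev{h_\sigma}{\bar x}=405\cdot285=115425,\qquad
D\ev{h_\tau}{\bar x}=405\cdot263+330\cdot27=115425 .
$$
Thus $\ev{\omega_\sigma}{\bar x}=\ev{\omega_\tau}{\bar x}=0$. No elementary wedge has $1/3<r/p<1/2$. By sublinearity in the subscript, $\bar x$ is therefore nonnegative on all elementary wedges of index $104$. Every other generator $\varphi$ in Lemma~\ref{lem:first} satisfies $\ev{\varphi}{\bar x}\ge\varphi(1,|\bar x|)\ge0$. So $\bar x\in Q^{(1)}$, whereas $F(\bar x)=-124740/D<-1$.

\emph{The inequality $F+x_j\ge0$ is a cut of $Q^{(1)}$.} The entries of an excess vector of type $\kappa$ add up to $1039\cdot219-10\cdot22754=1$. By rotation, $\chi^{\{j\}}\in E(\kappa)$. Now $519\sigma=13\gamma+14\kappa$ and $11377\tau=209\gamma-(27,0)$. Sublinearity of $h$ in its subscript and \eqref{eq:shift} give
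$$
13\omega_\gamma+14h_\kappa\ge519\omega_\sigma-14\alpha,\qquad
209\omega_\gamma\ge11377\omega_\tau-2835\beta .
$$
Divide these by $14$ and $2835$, respectively, and add. By Theorem~\ref{th:main}, $\frac{5683}{5670}F+x_j\ge-1$ holds on $Q^{(1)}$. Hence $F+x_j\ge-\frac{5670}{5683}$ there.

\emph{The set $G:=\{x\in Q^*:F(x)=x_j=0\}$ has dimension $n-2$.} At $x^\circ:=(\one-\chi^W)/109$, the tight boolean inequalities are $x_i\ge0$ for even $i$ and the rows $R_i$ for odd $i$. They are linearly independent, because $\gcd(11377,109)=1$ makes $C_{11377}^{109}$ nonsingular. Let $P_1$ be the face of $Q$ on which $x(W)=0$. Let $P_0$ be the face on which $x_j=0$ and the odd rows are tight. These faces have dimensions $n/2$ and $n/2-1$, and their direction spaces meet only in $0$.

Both contain $x^\circ$, which has $104<|x^\circ|<105$, and $P_1$ is unbounded. Lemma~\ref{lem:greedy}, applied to $S=[n]\setminus\{j\}$, gives a point of $P_0$. By part (iii) and comparison with $(\one-\chi^{\{j\}}+\chi^{\{j-1,j+1\}})/k\in Q$, this point has $|x|\le(n+1)/k<104$.

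Consequently $P_1\cap\{|x|=105\}$ and $P_0\cap\{|x|=104\}$ have dimensions $n/2-1$ and $n/2-2$. Both lie in $Q^*$ by Lemma~\ref{lem:int}, and $F$ vanishes on both. Their convex hull has dimension $n-2$.

It follows that $G$ lies in exactly two facets of $Q^{(2)}$. One is given by $x_j\ge0$. Since $F+x_j\ge0$ is a conic combination of the two, the other is given by $F+cx_j\ge0$ with $c\le1$. The point with $|x|=104$ on the segment from $x^\circ$ to $\one/k$ lies in $Q^*$ and has $F=0<x_j$, so $c\ge0$. If $c=0$, then a positive integral multiple of $F\ge0$ would be a cut of $Q^{(1)}$, which $\bar x$ rules out.
\end{proof}

\section{The Chv\'atal rank of circulant matrices}\label{sec:rank}

Fix an integer $q\ge\rho$. The \emph{level} of a reduced fraction $\theta=r/p\in[0,1]$ is the least $t$ such that $\omega_{(p,qp+r)}\in\cK_t$. The fractions $0/1$ and $1/1$ have level $0$. We bound levels from above and from below.

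\begin{lemma}\label{lem:up}
For $t\ge2$, a fraction of level greater than $t$ has numerator at least $2^{1+\Phi^{t-2}}$.
\end{lemma}

\begin{proof}
Let $\theta=r/p\in(0,1)$, let $\theta'=r'/p'\ne\theta$ have level at most $t$, and put $\Delta:=|rp'-r'p|$. We claim that $\theta$ has level at most $t+1$ if $\Delta=1$ or $|\theta-\theta'|\le1/(2p)$.

Let $\gamma=(p,s)$ and $\gamma'=(p',s')$ be the corresponding vectors, so that $\frac s{s'}\gamma'=\gamma\pm(\Delta/s',0)$. If $\theta'<\theta$, then \eqref{eq:shift} gives $\omega_\gamma+c\alpha\in\cK_t$ with $c=q\Delta/s'$. If $\theta'>\theta$, it gives $\omega_\gamma+c\beta\in\cK_t$ with $c=(q+1)\Delta/s'$. Since $s'=qp'+r'$, and $\Delta=1$ or $\Delta\le p'/2$, we have $c\le1$ in both cases.

In the first case, take a convex combination with $\omega_\gamma+(p-r)\beta\ge0$. This gives $\omega_\gamma+\delta\lambda\in\cK_t$ with $\delta=c(p-r)/(c+p-r)<1$. In the second case use $\omega_\gamma+r\alpha\ge0$ instead. The claim follows.

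Let $N_t\ge1$ be the least numerator of a fraction of level greater than $t$, and let $\theta=r/p$ have level greater than $t+1$. By the claim, both of its parents in the Stern--Brocot tree have level greater than $t$. Hence $N_{t+1}\ge2N_t$.

Assume now $t\ge1$. By the claim, all fractions in $J:=[\theta-\frac1{2p},\theta+\frac1{2p}]$ have level greater than $t$. Descend the tree until a mediant first falls in $J$, and let $a/b<c/d$ be its parents. Then $J\subset(a/b,c/d)$, so $p>bd$ and $r>ad\ge ac$. Also $a+c\ge N_t$, and the claim gives $a,c\ge N_{t-1}$. Therefore $N_{t+1}\ge N_tN_{t-1}/2$.

Thus $\log_2(N_t/2)$ is at least the sum of its two preceding values. It is at least $1$ for $t=2$ and at least $2$ for $t=3$, so it is at least $\Phi^{t-2}$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $q\ge\rho+1$. For every $T\ge0$ there is a fraction of level at least $T+2$ whose denominator $p$ satisfies $73p\le2^{12\Phi^T}$.
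\end{lemma}

\begin{proof}
Consider the continued fraction whose convergents $r_t/p_t$ start with $r_{-1}/p_{-1}=1/2$ and $r_0/p_0=18/37$, and whose further partial quotients are chosen so that
$$
p_{t+1}=72p_{t-1}p_t+p_{t-1}.
$$
Then $73p_{t+1}\le(73p_t)(73p_{t-1})$, and induction gives $\log_2(73p_t)\le12\Phi^t$ for $t\ge-1$. Let $\theta:=r_T/p_T\in[\frac13,\frac12]$.

Put $\varepsilon_0:=1$ and $\varepsilon_{t+1}:=1/(2p_{t-1}p_t)$. Then $p_t\ge36/\varepsilon_t$ and $\varepsilon_{t+1}\le\varepsilon_t/2$. For $0\le t\le T$, the distance from $\theta$ to $r_{t-1}/p_{t-1}$ lies between $\varepsilon_{t+1}$ and $2\varepsilon_{t+1}$. Any other fraction with denominator at most $p_t/2$ is at distance at least $4\varepsilon_{t+1}$ from $r_{t-1}/p_{t-1}$. Hence
\begin{equation}\label{eq:dio}
|N\theta-v|\ge\varepsilon_{t+1}N\qquad\text{for all integers } v \text{ and } 0\le N\le p_t/2 .
\end{equation}

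Write $\varphi[\zeta]:=\varphi(1,q+\zeta)$, and define the monotone linear functionals
$$
M(\varphi):=\tfrac12\bigl(\theta\varphi[-1]+(1-\theta)\varphi[2]\bigr),\qquad
\Theta_t(\varphi):=\varphi[\theta]+(1-\varepsilon_t)M(\varphi).
$$
Observe that $1\le\Theta_t(\lambda)\le3/2$. We show that $\Theta_t\ge0$ on $\cK_t$ for $t\le T+1$. This is clear for $t=0$. Assume it for some $t\le T$, and let $\varphi\in\cG_{t+1}$. Then $\Theta_t(\varphi)>-3/2$.

By induction on $t$, all members of the sets $\cG_t$ take nonnegative integral values at the integral points $(1,z)\in\Gamma$. Put $u:=\varphi[-1]$, $v:=\varphi[2]$, $N:=u+v$ and $M:=M(\varphi)$, so that $N/6\le M\le N/2$. If $M\ge3/\varepsilon_t$, then
$$
\Theta_{t+1}(\varphi)\ge\Theta_t(\varphi)+\varepsilon_tM/2>0 .
$$
Otherwise $N<18/\varepsilon_t\le p_t/2$. Convexity and $\varphi[0],\varphi[1]\ge0$ give
$$
\varphi[\theta]\ge\max\{-u\theta,-v(1-\theta)\}=-M+\tfrac12|N\theta-v| .
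$$
So $\Theta_{t+1}(\varphi)\ge\frac12|N\theta-v|-\frac12\varepsilon_{t+1}N\ge0$ by \eqref{eq:dio}. This completes the induction.

The wedge $\omega$ of $\theta=r/p$ has $\omega[-1]=p-r$, $\omega[2]=r$ and $\omega[\theta]=-r(p-r)/p=-M(\omega)$. Hence $\Theta_{T+1}(\omega)<0$, and $\omega\notin\cK_{T+1}$.
\end{proof}

\begin{theorem}\label{th:rank}
Let $2\le k\le n-2$, $m:=\min\{k,n/k\}$ and $L:=\log_\Phi\log_2(2m)$. The Chv\'atal rank of $Q(C_n^k)$ lies between $L-6$ and $L+3$.
\end{theorem}

\begin{proof}
Let $t:=\ceil L+2$ and $x\in Q^{(t)}$, and fix $q\ge\rho$. A vector of the spectrum of $x$ in the interior of $\Gamma_q$ is a multiple of some $\gamma=(p,s)$ given by Lemma~\ref{lem:greedy}. By part (iv) of that lemma, $r:=s-qp$ satisfies $r<p\le k$ and $r\le s-\rho p<n/k$. By Lemma~\ref{lem:up}, $r/p$ has level at most $t$, so $\ev{\omega_\gamma}{x}\ge0$.

On $\Gamma_q$, the function $\gamma\mapsto\ev{\omega_\gamma}{x}$ breaks only on the rays of the spectrum, and it is nonnegative on the two boundary rays. It is therefore nonnegative on all of $\Gamma_q$.

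Let $\varphi$ be the value function of an inequality valid for $Q^*$. By Lemma~\ref{lem:int}, $\varphi(1,z)\ge0$ for all integers $z\ge\rho$. If $\varphi$ dominates a conic combination of $\lambda$ and $\varrho$, then $\ev{\varphi}{x}\ge0$. Otherwise $\varphi$ is negative somewhere in some $\Gamma_q$. Take pieces attaining $\varphi$ at $(1,q)$ and at $(1,q+1)$, and subtract nonnegative multiples of $y$ so that they vanish at these points. This gives $\varphi\ge\max\{-c\beta,-d\alpha\}$, where necessarily $c,d>0$. The right-hand side is a wedge $\omega_\gamma$ with $\gamma\in\Gamma_q$, so again $\ev{\varphi}{x}\ge0$. By \eqref{eq:trace}, $x\in Q^*$, which proves the upper bound.

For the lower bound, let $T:=\floor{L-\log_\Phi12}$. Since $\log_\Phi12<6$, we may assume $T\ge0$. Take $q:=\ceil\rho+1$, and let $r/p$ be the fraction given by Lemma~\ref{lem:low}. Then $73p\le2m$, so $p\le m/6$. The integer $s:=qp+r$ satisfies $ks\ge pn$ and
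$$
(k+1)s\le p(k+1)(\rho+3)=pn+p\rho+3p(k+1)\le pn+\tfrac n6+\tfrac{3n}4<(p+1)n .
$$
Hence the points $v_i:=\floor{in/s}$ are distinct, and $v_{i+p}-v_i\le k<v_{i+p+1}-v_i$.

Every row thus meets $V:=\{v_i\}$ at least $p$ times. The row $R_{v_i}$ contains $[v_{i-p},v_i)$ and no other element of $V$. So the rows indexed by $V$ form a family of type $(p,s)$ whose excess vanishes on $V$. By Corollary~\ref{cor:minor}, its inequality \eqref{eq:rfi} has value function $\omega_{(p,s)}$. This inequality is valid for $Q^*$, because the wedge is nonnegative at integral points $(1,z)$. By Theorem~\ref{th:main}(ii), it is not valid for $Q^{(T+1)}$. The rank is therefore at least $T+2>L-6$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that, for circular matrices, Chv\'atal--Gomory rounding depends on a point only through its spectrum. The independence of position visible in the generalized minor inequalities thus persists in every round, although their two-coefficient form is lost in the second.

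Our description of $Q^{(t)}$ is recursive, and we have derived a polynomial separation algorithm from it only for $t\le2$. The proof of Theorem~\ref{th:sep} would extend to a fixed $t$ if Lemma~\ref{lem:three} held for $\cK_1,\dots,\cK_{t-1}$ with some constant in place of three. We do not know whether this is true for $\cK_2$.

Another direction is the packing case. Since Theorem~\ref{th:main} uses little beyond Theorem~\ref{th:spec}, it is natural to look for a spectrum on the clique relaxation of circular interval graphs, and of quasi-line graphs in general.

\end{document}
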